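# A ratio of distances and the geometry of kernel feature maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley, Gray and Rubin-Delanchy proved that the feature map of a smooth, non-degenerate kernel is bi-Lipschitz, and that path-length on its image is a Riemannian path-length in latent space. We give a short proof of the whole theorem, under the same assumptions. It rests on one observation: the ratio of feature-space distance to local Riemannian distance, set equal to one on the diagonal, is a positive continuous function on a compact set. The minimum and maximum of this function give the Lipschitz bounds, and its value on the diagonal gives the length formulae.

## 1 Introduction

Let $Z_1,\dots,Z_n$ be hidden points of a compact set $\mathcal Z\subset\mathbb R^d$, and suppose the entries of an observed matrix are noisy values of $f(Z_i,Z_j)$, for a nonnegative-definite kernel $f$. Factorising the matrix gives estimates of the points $\phi(Z_i)$, where the feature map $\phi:\mathcal Z\to\ell_2$ satisfies

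$$
\langle\phi(x),\phi(y)\rangle_2=f(x,y),\qquad x,y\in\mathcal Z. \tag{1}
$$

To interpret these estimates, one needs to know how the geometry of $\mathcal M:=\phi(\mathcal Z)$ reflects that of $\mathcal Z$.

The main theorem of Whiteley, Gray and Rubin-Delanchy [1, Thm 1] answers this question. The two sets are bi-Lipschitz equivalent, and lengths in $\mathcal M$ can be computed in $\mathcal Z$ from the mixed second derivatives of $f$. Their proof passes through six lemmas and a proposition. Our goal is a simpler one.

Several other works treat parts or variants of the theorem. The Riemannian metric of a kernel appears in [2]. For smooth curves and Bergman kernels, an analogous length formula is due to Mazur, Pflug and Skwarczyński; see [3, Sec. 7.1]. Continuously differentiable curves in a latent manifold are treated in [4, Prop. 3]. Paths of finite length in a latent metric space are treated in [5, Thm 1], for kernels which are locally a function of distance. Differentiability of feature maps on open sets is established in [6, Lem. 4.34], and exact Lipschitz constants for $\phi$ are computed in [7]. We know of no proof of the complete statement other than that in [1].

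**Contribution and precursors.** We derive every part of the theorem from a single lemma, whose proof needs only compactness and the one-variable mean value theorem. Two ingredients come from [1, Lems 1 and 2] and are proved again here: the argument for injectivity, and the idea of treating $\|\phi(y)-\phi(x)\|_2^2$ as a second difference of $f$. The form of the mean value argument is classical [8, Thm 9.40], as is the arc-length formula [8, Thm 6.27], which we also prove. It is known that two metrics whose ratio tends uniformly to one at small scales assign the same lengths to curves; see [9] and its use in [10, App. A]. Expressing a limit as continuity of a quotient recalls Carathéodory's definition of the derivative [11]. What we add is the use of one quotient on *all* of $\mathcal Z\times\mathcal Z$, which settles the global and local claims together.

## 2 Proposed argument and its rationale

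A step from $x$ to $y$ in $\mathcal Z$ can be measured in two ways. The first is the chord $\|\phi(y)-\phi(x)\|_2$. The second is $\langle y-x,\mathbf H_x(y-x)\rangle^{1/2}$, where $\mathbf H_x$ is the matrix of mixed second derivatives of $f$ at $(x,x)$. The proof in [1] estimates the *difference* of their squares. We study their *ratio*, $\rho(x,y)$, with $\rho(x,x):=1$.

For example, let $f(x,y)=\cos(x-y)$ and $\mathcal Z=[0,L]$, so that $\phi$ wraps an interval around a unit circle. Then $\rho(x,y)=|\sin u|/|u|$ with $u=(y-x)/2$. This function is continuous across the diagonal, and it is positive exactly when the two ends of the interval do not meet or overlap, that is, when $L<2\pi$. Lemma 1, in the appendix, establishes continuity and positivity in general.

**What the ratio removes.** An estimate of the difference is useful only for nearby points, so distant points need a separate argument. It also concerns squared distances, so it must be converted before it can be summed along a path. The ratio has neither drawback.

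| Step in [1] | Counterpart here |
|---|---|
| Separate bounds for near and distant pairs, for $\phi$ and again for $\phi^{-1}$ (Prop. 4) | The minimum and maximum of $\rho$ |
| A preliminary topological proof that $\phi^{-1}$ is uniformly continuous (Prop. 4) | Not needed |
| Continuity of the extreme eigenvalues of $\mathbf H_z$ (Prop. 4) | Compactness of the unit sphere |
| Additive errors in quadratic forms, passed through a square-root inequality (Lems 3, 4 and 6) | A one-line bound on $\rho^2-1$ |
| A limit of sums, to obtain the Riemannian integral | Equality of the two speeds at each time |

**Why not differentiate $\phi$?** Another route would be to show, as in [6], that $\phi$ is continuously differentiable, and then treat it as an injective immersion. This starts from the same second differences of $f$, but must use them to construct a derivative in $\ell_2$ and prove it continuous, up to the boundary of the domain. The Lipschitz bound for $\phi^{-1}$ and the formula for non-differentiable paths would then still have to be proved. The scalar function $\rho$ leads to both without that construction.

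## 3 Theory

### 3.1 Setup and assumptions

The setting is that of [1]. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb R^d$, and add a subscript $2$ for those of $\ell_2$. The compact set $\mathcal Z$ lies in a closed ball $\widetilde{\mathcal Z}\subset\mathbb R^d$ about the origin. The kernel $f:\widetilde{\mathcal Z}\times\widetilde{\mathcal Z}\to\mathbb R$ is continuous, symmetric and nonnegative definite.

Mercer's theorem [6, Thm 4.49] expands such a kernel as $f(x,y)=\sum_k\lambda_ku_k(x)u_k(y)$, with $\lambda_k\ge0$, orthonormal $u_k$, and absolute and uniform convergence. We put $\phi(x):=(\lambda_k^{1/2}u_k(x))_{k\ge1}$ for $x\in\mathcal Z$, and $\mathcal M:=\phi(\mathcal Z)$. Identity (1) is the only property of $\phi$ that we use.

A *path* in $\mathcal M$ or $\mathcal Z$ is a continuous map from $[0,1]$ into that set. A *partition* is a sequence $\mathcal P=(t_0,\dots,t_n)$ with $0=t_0\le\dots\le t_n=1$, and its *mesh* is $\max_k(t_k-t_{k-1})$. For a path $\gamma$ in $\mathcal M$, set

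$$
\chi(\gamma,\mathcal P):=\sum_{k=1}^n\|\gamma_{t_k}-\gamma_{t_{k-1}}\|_2,\qquad l(\gamma):=\sup_{\mathcal P}\chi(\gamma,\mathcal P).
$$

We call $l(\gamma)$ the *length* of $\gamma$. Lengths in $\mathcal Z$ are defined likewise, using $\|\cdot\|$. Derivatives of paths are taken in norm, and are one-sided at $0$ and $1$.

For $p,q\in\widetilde{\mathcal Z}$, define the $d\times d$ matrices

$$
\mathbf H_{p,q}^{ij}:=\left.\frac{\partial^2f}{\partial x^{(i)}\partial y^{(j)}}\right|_{(p,q)},\qquad \mathbf H_p:=\mathbf H_{p,p}.
$$

**Assumption 1.** Distinct points $x,y\in\mathcal Z$ give distinct functions $f(x,\cdot)$ and $f(y,\cdot)$ on $\mathcal Z$.

**Assumption 2.** The kernel $f$ is $C^2$ on $\widetilde{\mathcal Z}\times\widetilde{\mathcal Z}$, and $\mathbf H_z$ is positive definite at each $z\in\mathcal Z$.

### 3.2 Comparing lengths in $\mathcal M$ and in $\mathcal Z$

**Theorem 1** (Whiteley, Gray and Rubin-Delanchy [1]). *Under Assumptions 1 and 2, the following hold.*

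*(i) The map $\phi:\mathcal Z\to\mathcal M$ is a bi-Lipschitz homeomorphism. If $\gamma$ is any path of finite length in $\mathcal M$, then $\eta:=\phi^{-1}\circ\gamma$ is a path of finite length in $\mathcal Z$.*

*(ii) For such $\gamma$ and $\eta$, and each $\epsilon>0$, there is a partition $\mathcal P_\epsilon$ such that every partition $\mathcal P=(t_0,\dots,t_n)\supseteq\mathcal P_\epsilon$ satisfies*

$$
\left|\,l(\gamma)-\sum_{k=1}^n\left\langle\eta_{t_k}-\eta_{t_{k-1}},\mathbf H_{\eta_{t_{k-1}}}(\eta_{t_k}-\eta_{t_{k-1}})\right\rangle^{1/2}\right|\le\epsilon. \tag{2}
$$

*(iii) When $\gamma$ and $\eta$ are also continuously differentiable,*

$$
l(\gamma)=\int_0^1\|\dot\gamma_t\|_2\,\mathrm dt=\int_0^1\langle\dot\eta_t,\mathbf H_{\eta_t}\dot\eta_t\rangle^{1/2}\,\mathrm dt. \tag{3}
$$

The appendix contains the complete proof. By (i), $\phi$ matches the paths of finite length in $\mathcal Z$ with those in $\mathcal M$. By (ii), matching paths have equal length when $\mathcal Z$ carries the Riemannian metric $\mathbf H$. Taking infima over paths, geodesic distance between $\phi(Z_i)$ and $\phi(Z_j)$ in $\mathcal M$ equals Riemannian distance between $Z_i$ and $Z_j$ within $\mathcal Z$. The set $\mathcal Z$ need not be convex, connected or smooth.

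## 4 Conclusion

Theorem 1 follows from two properties of one scalar function, and each assumption supplies one of them. Assumption 1 keeps $\rho$ positive away from the diagonal, and Assumption 2 makes it continuous across the diagonal. Since only (1) is used, the proof applies to any Hilbert-space feature map of $f$.

The argument shares two limitations with [1]. The Lipschitz constants come from compactness and are not explicit, and indefinite kernels are not covered.

## Appendix A: Supporting lemma and proof of Theorem 1

Assumptions 1 and 2 are in force throughout. Write $|v|_z:=\langle v,\mathbf H_zv\rangle^{1/2}$. This is continuous and positive on the compact set $\{(z,v):z\in\mathcal Z,\ \|v\|=1\}$, so there are constants $0<c\le C<\infty$ with

$$
c\|v\|\le|v|_z\le C\|v\|,\qquad z\in\mathcal Z,\ v\in\mathbb R^d. \tag{4}
$$

Define $\rho$ on $\mathcal Z\times\mathcal Z$ by $\rho(x,x):=1$ and

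$$
\|\phi(y)-\phi(x)\|_2=\rho(x,y)\,|y-x|_x. \tag{5}
$$

**Lemma 1.** *The function $\rho$ is strictly positive and continuous on $\mathcal Z\times\mathcal Z$.*

*Proof.* If $\phi(x)=\phi(y)$, then $f(x,\cdot)=f(y,\cdot)$ on $\mathcal Z$ by (1), so $x=y$ by Assumption 1. Hence $\rho>0$. Also by (1),

$$
\|\phi(y)-\phi(x)\|_2^2=f(y,y)-f(y,x)-f(x,y)+f(x,x),
$$

so $\rho$ is continuous off the diagonal.

For continuity at a diagonal point $(z,z)$, take $x\ne y$ in $\mathcal Z$ and put $v:=y-x$. Since $\widetilde{\mathcal Z}$ is convex, $F(s,t):=f(x+sv,x+tv)$ is defined and $C^2$ on $[0,1]^2$. Apply the mean value theorem to $F(\cdot,1)-F(\cdot,0)$, obtaining a point $s\in(0,1)$, and then to $\partial_1F(s,\cdot)$, obtaining a point $t\in(0,1)$:

$$
\|\phi(y)-\phi(x)\|_2^2=\partial_1F(s,1)-\partial_1F(s,0)=\partial_2\partial_1F(s,t)=\langle v,\mathbf H_{p,q}v\rangle,
$$

where $p:=x+sv$ and $q:=x+tv$. Dividing by $|v|_x^2$ and using (4),

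$$
|\rho(x,y)^2-1|=\frac{|\langle v,(\mathbf H_{p,q}-\mathbf H_{x,x})v\rangle|}{|v|_x^2}\le c^{-2}\,\|\mathbf H_{p,q}-\mathbf H_{x,x}\|_{\mathrm{op}},
$$

where $\|\cdot\|_{\mathrm{op}}$ is the operator norm. As $(x,y)\to(z,z)$, the points $p$ and $q$ tend to $z$, so both matrices tend to $\mathbf H_z$. Thus $\rho(x,y)\to1=\rho(z,z)$. ∎

*Proof of Theorem 1.* **(i)** By Lemma 1 and compactness, $\rho$ has a minimum $m>0$ and a maximum $M<\infty$. Then (4) and (5) give

$$
mc\,\|y-x\|\le\|\phi(y)-\phi(x)\|_2\le MC\,\|y-x\|,\qquad x,y\in\mathcal Z.
$$

So $\phi$ is a bi-Lipschitz homeomorphism onto $\mathcal M$. In particular $\eta$ is continuous, and $l(\eta)\le l(\gamma)/(mc)<\infty$.

**(ii)** By Lemma 1, the function $w(s,t):=1/\rho(\eta_s,\eta_t)$ is continuous, hence uniformly continuous, on $[0,1]^2$. It satisfies $w(s,s)=1$, and (5) reads

$$
|\eta_t-\eta_s|_{\eta_s}=w(s,t)\,\|\gamma_t-\gamma_s\|_2. \tag{6}
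$$

Let $S(\mathcal P)$ denote the sum in (2). Summing (6) over the partition gives

$$
|S(\mathcal P)-\chi(\gamma,\mathcal P)|\le l(\gamma)\max_k|w(t_{k-1},t_k)-1|.
$$

By uniform continuity, there is $\delta>0$ such that the right side is at most $\epsilon/2$ whenever the mesh is at most $\delta$.

Adding points to a partition cannot increase its mesh and, by the triangle inequality, cannot decrease $\chi$. Take a partition with $\chi\ge l(\gamma)-\epsilon/2$, add points until its mesh is at most $\delta$, and call the result $\mathcal P_\epsilon$. For every $\mathcal P\supseteq\mathcal P_\epsilon$, both $l(\gamma)$ and $S(\mathcal P)$ are then within $\epsilon/2$ of $\chi(\gamma,\mathcal P)$. This proves (2).

**(iii)** Divide (6) by $|t-s|$ and let $t\to s$. This gives $|\dot\eta_s|_{\eta_s}=\|\dot\gamma_s\|_2$ for every $s$, so the two integrands in (3) coincide.

It remains to check the usual arc-length formula. Put $\omega(h):=\sup_{|r-s|\le h}\|\dot\gamma_r-\dot\gamma_s\|_2$, which tends to $0$ with $h$ because $\dot\gamma$ is uniformly continuous. For $0\le t-s\le h$,

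$$
\|\gamma_t-\gamma_s-(t-s)\dot\gamma_s\|_2=\left\|\int_s^t(\dot\gamma_r-\dot\gamma_s)\,\mathrm dr\right\|_2\le(t-s)\,\omega(h).
$$

So if $\mathcal P$ has mesh $h$, then $\chi(\gamma,\mathcal P)$ is within $\omega(h)$ of the Riemann sum $\sum_k(t_k-t_{k-1})\|\dot\gamma_{t_{k-1}}\|_2$. As in (ii), choose partitions with mesh tending to $0$ and $\chi$ tending to $l(\gamma)$. In the limit, $l(\gamma)=\int_0^1\|\dot\gamma_t\|_2\,\mathrm dt$. ∎
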